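# Synthesizing safe coalition strategies on a memory budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a parameterized concurrent game, agents who do not know their number must jointly keep the play safe. Bertrand, Bouyer and Majumdar showed that this problem is decidable in exponential space, and that every agent can make do with a number of memory states depending only on the arena. We ask whether synthesis can respect a memory budget: Agent $n$ may use at most $f(n)$ states, for a fixed computable nondecreasing $f$. We prove that the problem is undecidable for $f(n)=n$, even on deterministic arenas with twelve vertices. It is decidable whenever $f(n)=o(\log\log\log n/\log\log\log\log n)$. This bound is optimal, since the problem is undecidable for one budget of exactly that order. Sufficiently fast tower-like budgets are decidable again. For a constant budget $b$, on possibly nondeterministic arenas, the problem is PSPACE-complete if $b=1$, EXPSPACE-complete if $b=2$, and 2EXPSPACE-complete if $b\ge3$.

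## 1 Introduction

**Context.** A distributed strategy is eventually installed on devices, and each device has its own limited memory. A synthesis procedure is therefore more useful if it can take these limits into account. With finitely many devices this raises no question of decidability, because there are finitely many candidates to try. This paper considers systems whose number of devices is arbitrary.

**Parameterized concurrent games on graphs.** In the games of Bertrand, Bouyer and Majumdar [BBM19], edges carry regular languages. The actions of $k$ agents form a word of length $k$, which selects an edge. The agents see the vertices visited, but are not told $k$. Deciding whether one agent can reach a target against all the others is PSPACE-complete [BBM19], and antichain algorithms are given in [BBS25]. For cooperating agents, reachability in repeated games is PSPACE-complete [BBLM25].

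The closest work is [BBM20], on cooperating agents with a safety objective. It proves the problem PSPACE-hard and solves it in exponential space, using a finite tree unfolding of the arena. The tree also serves as a memory structure common to all agents, and exponential memory is shown to be necessary on some arenas. That procedure does not look for small memories on the arenas that admit them.

**Bounded synthesis.** Distributed synthesis is undecidable in general [PR90]. Bounding the number of states is a standard way to recover decidability [SF07], and it yields semi-decision procedures for parameterized token rings [JB14]. The complexity of synthesis under size bounds is studied in [KLVY11], and games with bounded private memory in [BIT24]. In these works finitely many machines are sought. For an arbitrarily large coalition we find the opposite effect: a memory bound makes a decidable problem undecidable.

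**Contribution.** We allow Agent $n$ at most $f(n)$ states, where $f$ is computable and nondecreasing. The budget $f(n)=n$ looks harmless, as the strategy of [BBM20] respects it for all but finitely many agents. Yet the restriction on the first few agents can propagate forever.

To see how, suppose that Agent $n$ runs through a chain of $n$ states. In one scenario, the game asks Agent $n+1$ to start from a state called "1" and to finish together with Agent $n$. In another, it asks her to start from a state called "0" and to move to a state called "1". With spare memory, she could keep the two scenarios apart. With $n+1$ states, she has to identify the two states called "1". She then runs through a longer chain, and the argument repeats. If each state also carries a tile, the agents become the antidiagonals of a tiled quadrant (Fig. 1).

```
 y
 3 | 4
 2 | 3  4
 1 | 2  3  4
 0 | 1  2  3  4
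   +------------
     0  1  2  3   x
```
*Figure 1. Cell $(x,y)$ is state $x$ of Agent $x+y+1$.*

This gives undecidability for $f(n)=n$. We then determine the order of growth at which undecidability first appears, namely $\log\log\log n/\log\log\log\log n$, and the exact complexity for every constant budget. In particular, deciding whether three states per agent suffice is 2EXPSPACE-complete. By the space hierarchy theorem, the exponential-space procedure of [BBM20] cannot be improved to minimize the number of states per agent.

Several ingredients have earlier sources. A tight bound on states is used to force identifications in the hardness proofs of Pfleeger [Pfl73] and Gold [Gol78]. Nested counters go back to Stockmeyer [Sto74]. Residues of the number of agents, and the use of primes, come from [BBM19, BBM20]. Our upper bounds adapt the two constructions of [BBM20].

## 2 Game setting

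Logarithms are in base 2. We first recall the model of [BBM20].

**Definition 1.** A *parameterized arena* $\langle V,\Sigma,\Delta\rangle$ has finite sets $V$ of vertices and $\Sigma$ of actions. For all $v,v'\in V$, it has a possibly empty regular language $\Delta(v,v')\subseteq\Sigma^+$, given by a complete DFA. For every $v$, the languages $\Delta(v,v')$ cover $\Sigma^+$. The arena is *deterministic* if, for every $v$, they are pairwise disjoint. A *safety game* adds an initial vertex $v_0$ and a set of safe vertices.

**Strategies and outcomes.** A *profile* gives each Agent $n\ge1$ a strategy $\sigma_n:v_0V^*\to\Sigma$. We write $\sigma(h)=\sigma_1(h)\sigma_2(h)\cdots\in\Sigma^\omega$. A *$k$-outcome* is a sequence $v_0v_1\cdots$ such that, for all $i\ge0$, the prefix of length $k$ of $\sigma(v_0\cdots v_i)$ lies in $\Delta(v_i,v_{i+1})$. The profile *wins for $k$* if all $k$-outcomes visit only safe vertices. This depends only on the first $k$ agents. The profile is *winning* if it wins for every $k\ge1$.

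**Controllers and budgets.** A *controller* consists of a finite set $M$ of states, an initial state $m[v_0]$, and maps $\mathsf{upd}:M\times V\to M$ and $\mathsf{act}:M\times V\to\Sigma$. Put $m[hv]=\mathsf{upd}(m[h],v)$. After a history $h$ ending in $v$, the controller plays $\mathsf{act}(m[h],v)$. This is the notion of memory of [BBM20], applied to one agent.

**Definition 2.** A *budget* is a computable nondecreasing function $f:\mathbb N_{>0}\to\mathbb N_{>0}$. An *$f$-profile* is a profile in which each Agent $n$ follows a controller with at most $f(n)$ states.

**The budgeted safety coalition problem.** Each budget defines a decision problem.

> $\mathrm{Safe}(f)$
> **Input:** A parameterized safety game $\mathcal G$.
> **Question:** Does $\mathcal G$ have a winning $f$-profile?

We use the following result on games without a budget.

**Fact 3** ([BBM20, Sections 3.1–3.3]). *The existence of a winning profile is decidable. Unfold the arena from $v_0$, stopping each branch at its first unsafe or repeated vertex. If a winning profile exists, there is one whose controllers all have the internal nodes of this tree as states. Along safe histories, the current state is a node labelled by the current vertex.*

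Our main result is the following. For large $n$, let
$$\lambda(n)=\frac{\log\log\log n}{\log\log\log\log n}.$$

**Theorem 4.**
1. *For $f(n)=n$, $\mathrm{Safe}(f)$ is $\Pi^0_1$-complete, hence undecidable. This holds already for deterministic arenas with twelve vertices.*
2. *$\mathrm{Safe}(f)$ is decidable for every budget $f=o(\lambda)$. There is a budget $f_*\sim3\lambda$ for which it is $\Pi^0_1$-complete.*
3. *$\mathrm{Safe}(f)$ is decidable for every budget such that $\log f(n+1)/(f(1)\cdots f(n))$ is unbounded.*
4. *For a constant budget $b$, $\mathrm{Safe}(b)$ is PSPACE-complete if $b=1$, EXPSPACE-complete if $b=2$, and 2EXPSPACE-complete if $b\ge3$.*

The lower bounds in items 2 and 4 use nondeterministic arenas.

## 3 Solving the budgeted safety coalition problem

Section 3.1 proves all the upper bounds. Section 3.2 introduces a form of specification used in all the reductions. The lower bounds of items 1, 4 and 2 follow in Sections 3.3, 3.4 and 3.5.

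### 3.1 Cutoffs and upper bounds

Fix a game with at most $\nu$ vertices, whose DFAs have at most $D$ states, where $\nu,D\ge2$. Fix also $b\ge1$. Controllers with at most $b$ states may be taken to have state set $\{0,\dots,b-1\}$ and initial state $0$.

A *$b$-tracker* is a finite deterministic transition system over $V$ whose state after a history $h$ determines $m[h]$ for every such controller. The product of all $b^{b\nu}$ update functions is a tracker with $b^{b^{b\nu}}$ states. For $b=1$ it has one state.

For $b=2$ we use a tracker with $2^{O(\nu^2)}$ states. After $v_0h$, it records:

- the vertices occurring in $h$, in the order of their last occurrences;
- the parity of the number of occurrences of each vertex in $h$;
- the same parities in the suffix following each last occurrence.

This record can be updated vertex by vertex. Each map $\mathsf{upd}(\cdot,v)$ on $\{0,1\}$ is a constant, the identity or the swap. The memory state is thus the value of the last constant map, or $0$ if there is none, flipped once for each later swap. So the record determines it.

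Let $W$ be the state set of the chosen tracker. A finite sequence of controllers plays a word at each $(w,v)\in W\times V$. Its *summary* lists, for all $w,v,v'$, the state that the DFA of $\Delta(v,v')$ reaches on this word. There are at most
$$K(b)=D^{\nu^2|W|}$$
summaries. When a controller is appended, the new summary depends only on the old summary and that controller.

A summary defines a graph on $W\times V$. There is an edge from $(w,v)$ to $(w\cdot v',v')$ when the entry for $w,v,v'$ is accepting. Call the summary *good* if no pair with an unsafe vertex is reachable from the initial pair. A sequence of $k$ controllers wins for $k$ exactly when its summary is good.

**Lemma 5.** *Let $f$ be a budget and let $n\ge K(f(n))$. There is a winning $f$-profile if and only if Agents $1,\dots,n$ have controllers within the budget that win for every $k\le n$.*

*Proof.* Only the backward implication needs an argument. Take $b=f(n)$. Two prefixes of the given sequence, of lengths $0\le i<j\le n$, have the same summary. Keep the first $j$ controllers, then repeat controllers $i+1,\dots,j$ forever. Each later prefix has the summary of a prefix of length between $i+1$ and $j$, and that summary is good. The budget is respected because $f$ is nondecreasing. ∎

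**Proposition 6.** *For every budget $f$, $\mathrm{Safe}(f)$ is in $\Pi^0_1$. The decidability claims and the space upper bounds of Theorem 4 hold.*

*Proof.* Each agent has finitely many possible controllers, up to renaming of states. By König's lemma, a winning $f$-profile exists if and only if, for every $n$, some choice for the first $n$ agents wins for all $k\le n$. For a given $n$ this is decidable, which gives membership in $\Pi^0_1$.

*Slow budgets.* We have $\log\log\log K(b)\le c\,b\log(2b)$, where $c$ depends only on the game. If $f=o(\lambda)$, then $f(n)\log(2f(n))=o(\log\log\log n)$. Hence $n\ge K(f(n))$ for all large $n$. Search for such an $n$ and apply Lemma 5.

*Constant budgets.* Guess $K(b)$ controllers one at a time. Keep only a counter and the current summary, and check after each guess that the summary is good. This takes space polynomial in $|W|$ and the size of the game. Savitch's theorem gives the three bounds.

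*Fast budgets.* Search for $n$ with $f(n+1)\ge\nu^{\nu F}$, where $F=f(1)\cdots f(n)$. Consider each choice of the first $n$ controllers that respects the budget and wins for all $k\le n$.

Form an arena on $V\times M_1\times\dots\times M_n$. Let $u$ be the word that the $n$ controllers play at $(v,\vec m)$. The edge from $(v,\vec m)$ to $(v',\mathsf{upd}(\vec m,v'))$ carries $\{w\in\Sigma^+: uw\in\Delta(v,v')\}$. Safety is inherited from $V$. This game has a winning profile exactly when the choice extends to a winning profile of the original game, with no restriction on the other agents. Fact 3 decides whether this is so.

The product has at most $\nu F$ vertices and out-degree at most $\nu$, so its unfolding has at most $\nu^{\nu F}$ internal nodes. A node determines its product vertex, so its update can be computed from the next vertex of $V$ alone. An extension, if one exists, can therefore be chosen within the budget. ∎

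### 3.2 From specifications to games

Fix finite sets $\Lambda$ of *starts* and $\Gamma$ of *letters*. An *input* is a word in $\Lambda\Gamma^*$. A *skeleton* has a finite set of states, a state *loaded* by each start, and a transition $m\mapsto m\cdot\gamma$ for each letter. A *machine* is a skeleton with an output in $\Sigma$ at each state.

Given machines $A_1,A_2,\dots$, the *column* of an input is the $\omega$-word of their outputs after that input. A *constraint* is given by a complete DFA over $\Sigma$ with a rejecting sink. It is the set of $\omega$-words whose run avoids the sink.

**Definition 7.** A *specification* for a budget $f$ consists of:

- finitely many *rules* $(R,L)$, where $L$ is a constraint and $R$ is $\{s\}$ or $s\Gamma^*$ for a start $s$;
- a number attached to each action, which the action is said to *display*;
- a nonempty set $I$ of *pinned* agents and, for each $n\in I$, a skeleton $B_n$ on $\{0,\dots,f(n)-1\}$.

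Either $I$ is finite, or $I=\mathbb N_{>0}$ and $f$ is constant. In the second case, the effect in $B_n$ of each start and of each letter is periodic in $n$, and is given by listing one period.

A *solution* is a sequence of machines $A_n$, with at most $f(n)$ states each, that meets two conditions. For each rule $(R,L)$, the column of every input in $R$ lies in $L$. For each $n\in I$, the skeleton of $A_n$ is $B_n$ and the output of state $q$ displays $q$.

**Lemma 8.** *From a specification one can compute, in polynomial time, a safety game that has a winning $f$-profile if and only if the specification has a solution. If $|\Gamma|=1$, one can also compute, with no time bound claimed, such a game on a deterministic arena with $|\Lambda|+b+6$ vertices, where $b=\max_{n\in I}f(n)$.*

*Proof.* The *main* vertices are $v_0$, the starts, the letters, vertices $\ell_0,\dots,\ell_{b-1}$, and two hubs $H,H'$. A *test* is a graph on main vertices, with constraints attached to some of them. For $q<b$ and $n\in I$, let $q_n=\min(q,f(n)-1)$. We use the following tests.

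- **(a)** For each rule $(\{s\},L)$: the path $v_0\,s\,H$, with $L$ at $H$.
- **(b)** For each rule $(s\Gamma^*,L)$: the path $v_0\,s\,H$ and all cycles $H\,\gamma\,H'\,H$, with $L$ at $H$.
- **(c)** For each start $s$: the path $v_0\,s\,H$. At $H$, each pinned Agent $n$ must display the state that $s$ loads in $B_n$.
- **(d)** For each $q<b$ and each letter $\gamma$: the path $v_0\,\ell_q\,H\,\gamma\,H'$. Each pinned Agent $n$ must display $q_n$ at $H$, and $q_n\cdot\gamma$, computed in $B_n$, at $H'$.
- **(e)** For each $q<b$: the path $v_0\,\ell_q\,H'\,H$. Each pinned Agent $n$ must display $q_n$ at both hubs.

Number the tests $0,\dots,r-1$. Add a safe vertex $\top$ and, for each test $\theta$, an unsafe vertex $\bot_\theta$, all with self-loops labelled $\Sigma^+$. The main vertices are safe. From a main vertex $v$, a word $w$ with $|w|\equiv\theta\pmod r$ leads:

- to every successor of $v$ in test $\theta$, or to $\top$ if there is none;
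- also to $\bot_\theta$, if $\theta$ attaches a constraint to $v$ and $w$ drives its DFA to the sink.

All these languages have DFAs of polynomial size.

A profile is winning exactly when it *passes* every test: for each path $h$ of the test from $v_0$, the word $\sigma(h)$ satisfies the constraint, if any, at the end of $h$. Indeed, a violation in test $\theta$ is witnessed by a finite prefix, and thus by every large enough $k\equiv\theta\pmod r$. Conversely, only such a violation leads to $\bot_\theta$.

Given a solution, let Agent $n$ use the states of $A_n$ and always play the output of her current state. A start vertex loads its state, and a letter vertex applies its transition. If $n$ is pinned, $\ell_q$ loads $q_n$. All other updates leave the state unchanged. This $f$-profile passes every test.

Conversely, take a winning $f$-profile. Define $A_n$ on the states of the controller of Agent $n$. The start $s$ loads $m[v_0sH]$, the letter $\gamma$ applies the updates for $\gamma,H',H$, and the output is $\mathsf{act}(\cdot,H)$. Tests (a) and (b) give the rules.

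Let $n$ be pinned. By (e), she displays all $f(n)$ numbers at each hub. She has at most $f(n)$ states, so at each hub the displayed number is in bijection with her state. Name her states by what they display at $H$. State $q$ is then $m[v_0\ell_qH]$. After $\gamma H'$ she displays $q\cdot\gamma$ by (d), so she is in state $m[v_0\ell_{q\cdot\gamma}H']$. After a further $H$ she is in state $q\cdot\gamma$, by (e). Together with (c), this shows that the skeleton of $A_n$ is $B_n$.

Finally, if $|\Gamma|=1$, every test has out-degree at most one. Merge the vertices $\bot_\theta$ into one vertex $\bot$. At each vertex, remove the words leading to $\bot$ from all other outgoing edges. The arena becomes deterministic, has $|\Lambda|+b+6$ vertices, and has the same winning profiles. ∎

### 3.3 Undecidability for the linear budget

A *tiling instance* consists of a finite set $\mathcal T$, relations $\mathrm{Hor},\mathrm{Ver}\subseteq\mathcal T^2$ and a tile $\tau_0$. A *tiling* is a map $\tau:\mathbb N^2\to\mathcal T$ such that $\tau(0,0)=\tau_0$ and, for all $x,y$,
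$$(\tau(x,y),\tau(x+1,y))\in\mathrm{Hor},\qquad(\tau(x,y),\tau(x,y+1))\in\mathrm{Ver}.$$
The existence of a tiling is $\Pi^0_1$-complete. This is the origin-constrained domino problem; see [BGG97].

The *chain of length $j$* has positions $0,\dots,j-1$. The letter $t$, called a *tick*, sends $x$ to $\min(x+1,j-1)$. Position $x$ has *flags*
$$\xi=\min(x,2),\qquad\eta=\min(j-1-x,2).$$
A position is determined by the number of ticks needed to reach $\eta=0$.

**Proposition 9.** *For $f(n)=n$, $\mathrm{Safe}(f)$ is $\Pi^0_1$-hard on deterministic arenas with twelve vertices.*

*Proof.* We turn a tiling instance into a specification with $\Gamma=\{t\}$ and $\Lambda=\{s,s_0,s_1\}$. Actions are triples $(\xi,\eta,\mathrm{tile})\in\{0,1,2\}^2\times\mathcal T$, and they display $\xi$. A subscript $n$ refers to the $n$-th action of a column.

The *offset* of Agent $n$ is $1$ at the start $s_i$ if $n\ge2$ and $n\equiv i\pmod2$. It is $0$ in all other cases. Each Agent $n\le3$ is pinned to the chain of length $n$, with each start loading her offset. The rules are as follows.

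- **(L1)** On every input: $\mathrm{tile}_1=\tau_0$. For $n\le3$, $\eta_n=n-1-\xi_n$. For $n\ge3$, $\xi_n=0$ implies $\eta_n=2$.
- **(L2)** On a start alone: $\xi_n$ is the offset of Agent $n$.
- **(L3)** On $st^*$: $\xi_{n+1}=\xi_n$ for $n\ge3$. For $n\ge1$, if $\eta_{n+1}\ne0$ then $(\mathrm{tile}_n,\mathrm{tile}_{n+1})\in\mathrm{Ver}$.
- **(L4)** On $s_it^*$, for $n\ge1$ with $n+1\equiv i\pmod2$: $\eta_{n+1}=\eta_n$, $\xi_{n+1}=\min(\xi_n+1,2)$ and $(\mathrm{tile}_n,\mathrm{tile}_{n+1})\in\mathrm{Hor}$.

Lemma 8 gives a deterministic arena with $3+3+6=12$ vertices. It remains to show that a solution exists exactly when a tiling does.

Given a tiling $\tau$, let $A_n$ be the chain of length $n$, with starts loading the offsets. Position $x$ outputs its flags and the tile $\tau(x,n-1-x)$. Rules (L1) and (L2) are immediate. On $st^r$, every Agent $n\ge3$ has $\xi_n=\min(r,2)$, and if $\eta_{n+1}\neq0$ then Agents $n$ and $n+1$ are both at position $r$. This gives (L3). In (L4), Agent $n+1$ is always exactly one position ahead of Agent $n$, so that rule holds too.

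Conversely, take a solution. We claim that each $A_n$ is the chain of length $n$, with the correct flags and offsets. For $n\le3$ this follows from pinning and (L1). Assume it for some $n\ge3$, and let $i\equiv n+1\pmod 2$.

For $1\le x\le n$, let $m_x$ be the state of $A_{n+1}$ after $s_it^{x-1}$. By (L4), it has the flags of position $x$ in the chain of length $n+1$, and it first reaches $\eta=0$ after exactly $n-x$ ticks. These $n$ states are therefore distinct. The state $m_0$ loaded by $s$ has flags $(0,2)$, by (L2) and (L1), so it differs from all of them. By the budget, $A_{n+1}$ has no other state.

Hence $m_0$ is the only state with $\xi=0$, $m_1$ the only one with $\xi=1$, and $m_n$ the only one with $\eta=0$. Rule (L3) on $st$ gives $m_0\cdot t=m_1$. Rule (L4) gives $m_n\cdot t=m_n$, and (L2) gives the offsets. This proves the claim.

Let $\tau(x,y)$ be the tile at position $x$ of Agent $n=x+y+1$. Rule (L1) gives the origin. Rule (L3) on $st^x$ gives the vertical condition. Rule (L4) on $s_it^x$, with $i\equiv n+1\pmod2$, gives the horizontal one. ∎

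**Example 10.** Take one tile, compatible with itself in both directions. The resulting game has a winning profile within the budget $f(n)=n$. In every such profile, Agent $n$ has exactly $n$ states, because Lemma 8 turns controllers into machines on the same states. So no budget $\min(n,c)$ with $c$ constant suffices. Yet by Fact 3, some constant budget does.

### 3.4 Lower bounds for constant budgets

Our Turing machines are deterministic and run forever. They start at cell $0$ of a blank one-way infinite tape, move at every step, and never move left from cell $0$.

A *block* is a nonempty string of bits whose last bit, and no other, also carries a pair (machine state, tape symbol). Its *address* is the number it spells, least significant bit first. It *encodes* a configuration if it gives the head position, the state and the scanned symbol. Given blocks of equal length, a *uniform selection* marks the same set of positions in each of them.

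**Lemma 11.** *From a Turing machine $Z$ one can compute in polynomial time a DFA with a rejecting sink, the* checker, *with the following property. Let $\beta_1,\dots,\beta_r$ be blocks of length $P$. Suppose that the head of $Z$ is below cell $2^P-1$ in its first $r-1$ configurations. Then the blocks encode the first $r$ configurations if and only if no uniform selection of $\beta_1\cdots\beta_r$ drives the checker to its sink.*

*Proof.* The checker performs three checks in parallel.

1. The first block has address $0$ and carries the initial state. Each later block carries the state that $Z$ computes from the pair of the preceding block.
2. Suppose that two consecutive blocks both have a mark. Move the address of the earlier one by $\pm1$, as its pair dictates, and take the bit at its first marked position. This must equal the first marked bit of the later block. To compute the bit, it suffices to know the old bit, the direction, and whether the lower bits are all $0$ or all $1$.
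3. A block is *hit* if its marked positions are exactly its $1$-bits. The checker stores one tape symbol, initially blank. At each hit block, the stored symbol must equal the symbol of the block. It is then replaced by the symbol that $Z$ writes.

Under a uniform selection, the hit blocks are those with one given address, so check 3 follows the content of one cell. A correct encoding thus passes all three checks.

Conversely, argue by induction on $i$ that $\beta_i$ is correct. Check 1 gives its state, and its address if $i=1$. For $i>1$, check 2 applied to the selections of one position gives its address. Check 3, applied to the selection equal to that address, gives its symbol. ∎

**Proposition 12.** *$\mathrm{Safe}(b)$ is PSPACE-hard for $b=1$, EXPSPACE-hard for $b=2$, and 2EXPSPACE-hard for each $b\ge3$.*

*Proof.* Let $b\ge3$ and fix a language in 2EXPSPACE. From a word, compute in polynomial time a Turing machine $Z$ and a number $l\ge1$, in unary, with two properties. The head of $Z$ never reaches cell $2^{2^l}-1$. And $Z$ enters a special rejecting state exactly when the word is outside the language. Let $p_1,\dots,p_l$ be the first $l$ primes, each polynomial in $l$, and let $P=p_1\cdots p_l\ge2^l$.

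All agents are pinned. The states of $B_n$ are $\mathsf{try}$, $\mathsf{fail}$, $\mathsf{on}$ and $b-3$ others.

- For all states $q,q'$, a start loads $q$ in even agents and $q'$ in odd agents. The start $s_*$ loads $\mathsf{try}$ everywhere.
- For $i\le l$ and $0\le a<p_i$, the letter $(i,a)$ sends $\mathsf{try}$ to $\mathsf{fail}$ if $n\not\equiv a\pmod{p_i}$.
- The letter $\kappa$ sends $\mathsf{try}$ to $\mathsf{on}$, and $\mathsf{fail}$ to $\mathsf{try}$.

All other transitions are loops. On $s_*\Gamma^*$, agents congruent modulo $P$ are in the same state. When all agents are in $\mathsf{try}$ or $\mathsf{on}$, the word
$$(1,a\bmod p_1)\cdots(l,a\bmod p_l)\,\kappa$$
sends the class of $a$ modulo $P$ to $\mathsf{on}$ and leaves the other agents unchanged. Hence the sets of agents in state $\mathsf{on}$, over inputs in $s_*\Gamma^*$, are exactly the unions of residue classes modulo $P$.

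A *datum* is a bit that carries either an index $i\le l$ or a pair (non-rejecting machine state, tape symbol). An action $(q,d,d')$ consists of a displayed state and two data. The rules are as follows.

- **(C1)** On every input: $d'_n=d_{n+1}$ for all $n$, and $d_1$ is the bit $0$ with index $1$.
- **(C2)** On $s_*$, one rule for each $i\le l$: if $p_i\nmid n$ then $d_n$ carries no pair, and if $p_i\mid n$ then $d_n$ does not carry the index $i$.
- **(C3)** On $s_*\Gamma^*$: ignore the indices in $d_1d_2\cdots$ and mark the agents that display $\mathsf{on}$. The resulting word avoids the sink of the checker.

This specification has polynomial size.

Take a solution. The starts produce every pair of states of two consecutive agents. So by (C1), each $d_n$ is independent of the state of Agent $n$. By (C2), $d_n$ carries a pair exactly when $P\mid n$. The data thus form blocks of length $P$, and (C3) tests all their uniform selections. By Lemma 11 they encode the run of $Z$, which therefore never rejects.

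Conversely, suppose that $Z$ never rejects. Let $d_1d_2\cdots$ encode its run in blocks of length $P$. Give each $n$ not divisible by $P$ the least index $i$ with $p_i\nmid n$. The outputs $q\mapsto(q,d_n,d_{n+1})$ form a solution. Lemma 8 completes the reduction.

For $b=2$, start from a language in EXPSPACE. A polynomially large $P\ge2$ now keeps the head below cell $2^P-1$. Use the states $\mathsf{try}$ and $\mathsf{on}$, with one letter for each residue class modulo $P$, which sends that class to $\mathsf{on}$. Drop the indices, and let (C2) say directly that $d_n$ carries a pair exactly when $P\mid n$. The rest of the proof is unchanged.

For $b=1$, start from a language in PSPACE, so that $P$ can be taken logarithmic. Use one start, one letter and one-state skeletons. The data are then constant. Keep the direct version of (C2). Replace (C3) by one rule for each of the $2^P$ uniform selections, whose DFA generates the marks by counting modulo $P$. ∎

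### 3.5 Undecidability at the threshold

We now combine the two reductions. The agents are grouped into *levels*, and all agents of level $j$ hold the antidiagonal of length $j$. The coalition would like to stay at one level forever. To prevent this, each level must run a counter, and must end when the counter is exhausted. With $3j$ states per agent, this can take a number of agents triply exponential in $(j-1)\log j$.

**Proposition 13.** *There is a budget $f_*\sim3\lambda$ such that $\mathrm{Safe}(f_*)$ is $\Pi^0_1$-hard.*

The rest of this subsection proves the proposition.

**The budget.** Fix a Turing machine $Z$ that counts in binary forever, and first reaches cell $m$ after $2^{\Theta(m)}$ steps. Number its configurations from $1$. Let $T(P)$ be the number of the first configuration with the head on cell $2^P-1$. Then $T$ is increasing and $\log\log T(P)=P+O(1)$. Put
$$P_j=j^{\,j-1},\qquad N_j=P_j\,T(P_j).$$

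An absolute constant $j_0\ge4$ is fixed below. Cut $\{2,3,\dots\}$ into consecutive intervals $J_{j_0},J_{j_0+1},\dots$ with $|J_j|=N_j$. Set $f_*(1)=3j_0$, and $f_*(n)=3j$ for $n\in J_j$.

We have $\log\log\log N_j\sim j\log j$. For $j>j_0$ and $n\in J_j$, we also have $N_{j-1}\le n\le jN_j$. So $\log\log\log n\sim j\log j$, which gives $f_*\sim3\lambda$.

**The tiles.** Given a tiling instance, add a blank tile $\square$. Add $(\square,\square)$ to $\mathrm{Ver}$, and add $(\square,\tau)$ to $\mathrm{Hor}$ for every tile $\tau$, including $\square$. A *shifted tiling* is a tiling of the region $x+y\ge j_0-1$ of $\mathbb N^2$ with $\tau_0$ at $(j_0-1,0)$.

A shifted tiling exists exactly when the original instance has a tiling. In one direction, translate the tiling to the right and fill in with blanks. In the other, note that the right and upper neighbours of a non-blank tile are non-blank.

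**Standard machines.** Let $C=\{\mathsf{try},\mathsf{fail},\mathsf{on}\}$ be the set of *controls*, and let $\Gamma=\{t,z,g_=,g_{\neq},\kappa\}$. For all $\alpha,\alpha'\in\{0,1\}\times C$ there is an *ordinary* start, which assigns $\alpha$ to even agents and $\alpha'$ to odd agents. The ordinary start $s_*$ assigns $(0,\mathsf{try})$ to all. There are two further starts $e_0,e_1$.

A *datum* is now either a bare bit, or a bit carrying a pair (machine state, tape symbol) and a number $\varepsilon\in\{0,1\}$. For a bare bit we put $\varepsilon=0$. An action $(q,\xi,\eta,c,\mathrm{tile},d,d')$ consists of a displayed number $q<3j_0$, two flags, a control, a tile and two data. We write $\varepsilon_n$ for the $\varepsilon$ of $d_n$.

A machine for Agent $n$ is *standard of level $j$* if it satisfies the following conditions.

- Its states are the pairs $(x,c)\in\{0,\dots,j-1\}\times C$. Each ordinary start loads the pair it assigns to Agent $n$.
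- State $(x,c)$ outputs the control $c$ and the flags of $x$ in the chain of length $j$. The datum $d$ is the same in all states.
- The letter $t$ ticks the position and preserves the control. The letter $z$ preserves the control.
- The letters $g_=,g_{\neq},\kappa$ reset the position to $0$. The letter $g_=$ turns $\mathsf{try}$ into $\mathsf{fail}$ if $x\ne j-1$, and $g_{\neq}$ does so if $x=j-1$. The letter $\kappa$ turns $\mathsf{try}$ into $\mathsf{on}$, and $\mathsf{fail}$ into $\mathsf{try}$. In all other cases they preserve the control.

The states loaded by $e_0,e_1$ and the positions reached by $z$ are left free. We write $\pi_n(x)$ for the position of $(x,\mathsf{try})\cdot z$. The function $\pi_n$ will identify Agent $n$ within her block, as her residue did in Section 3.4.

**The specification.** In the rules, $n\ge2$ and $s$ ranges over the ordinary starts. We write $(x_n,a_n)$ for the pair that $s$ assigns to Agent $n$. The symbol $g$ ranges over $\{g_=,g_{\neq}\}$.

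The first four rules make the machines standard.

- **(S1)** On $s$: $\xi_n=x_n$ and $\eta_n=2$. On $st$: $\xi_n=x_n+1$. On $st^*$ and $st^*z$: $c_n=a_n$.
- **(S2)** On $st^*g$ and $st^*\kappa$: $\xi_n=0$. On $sg$ and $st^*\kappa$: $c_n$ is the control that a standard machine would have. Since levels are at least $4$, this control depends only on $a_n$ and the last letter.
- **(S3)** Suppose that $x_n=0$, $x_{n+1}=\varepsilon_n$ and $a_n=a_{n+1}$. On $st^*$: $\eta_{n+1}=\eta_n$ and $\xi_{n+1}=\min(\xi_n+\varepsilon_n,2)$. On $st^*g$: $c_{n+1}=c_n$.
- **(S4)** On every input: $d'_n=d_{n+1}$, and $d_2$ is the bare bit $0$. Agent 2, who is pinned below, outputs the flags and the control of the state she displays.

The next two rules bound the length of a level. The word $d_2d_3\cdots$ is cut into blocks after each datum with a pair, and into *segments* after each datum with $\varepsilon=1$.

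- **(S5)** Suppose that $d_n$ is a bare bit and $i\equiv n\pmod2$.
  - On $e_i$: $c_n=c_{n+1}=\mathsf{try}$.
  - On $e_i$ and $e_iz$: $\eta_n\ne0$.
  - On $e_it^*$ and $e_it^+zt^*$: $\eta_{n+1}=\eta_n$.
  - On $e_izt^*$: if $\eta_n\le1$ then $\eta_{n+1}=0$.
- **(S6)** On $s_*\Gamma^*$, mark the agents with control $\mathsf{on}$.
  - A complete block ends with $\varepsilon=1$ exactly when all its bits are $1$.
  - Two consecutive complete blocks of a segment either both have a mark or both have none.
  - No prefix of a segment drives the checker of $Z$ to its sink.

The last rule concerns the tiles.

- **(S7)** On every input, $\eta_2=0$ implies $\mathrm{tile}_2=\tau_0$. On $st^*$, whenever $x_n=0$ and $a_n=a_{n+1}=\mathsf{try}$:
  - if $\varepsilon_n=0$ and $x_{n+1}=0$, then $\mathrm{tile}_n=\mathrm{tile}_{n+1}$;
  - if $\varepsilon_n=1$, $x_{n+1}=0$ and $\eta_{n+1}\neq0$, then $(\mathrm{tile}_n,\mathrm{tile}_{n+1})\in\mathrm{Ver}$;
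  - if $\varepsilon_n=1$ and $x_{n+1}=1$, then $(\mathrm{tile}_n,\mathrm{tile}_{n+1})\in\mathrm{Hor}$.

All these conditions on columns are constraints. However, the sets of inputs are more general than Definition 7 allows. We use Agent 1 to recognize them.

The rules mention finitely many regular sets of inputs, and these sets depend neither on $j_0$ nor on the tiling instance. Choose $j_0\ge4$ so that some skeleton with $3j_0$ states determines, by its state, membership in each of them. Pin Agent 1 to this skeleton. A rule "on $R$, require $L$" then becomes a rule on all inputs: if the state displayed by Agent 1 indicates membership in $R$, require $L$.

Finally, pin Agent 2 to the standard skeleton of level $j_0$ in which $z$ sends every position to $0$, and $e_0,e_1$ both load $(0,\mathsf{try})$. Its states are numbered from $0$ to $3j_0-1$.

**From a shifted tiling to a solution.** Let $\tau$ be a shifted tiling. Give each $n\in J_j$ a standard machine of level $j$, whose state $(x,c)$ outputs the tile $\tau(x,j-1-x)$. Let the data on $J_j$ encode the first $T(P_j)$ configurations of $Z$ in blocks of length $P_j$, with $\varepsilon=1$ at the last agent only. Put $d'_n=d_{n+1}$, and let the two pinned agents display their states.

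Suppose that Agent $n$ has rank $r$ in her block, where $0\le r<P_j$. Let $\pi_n(x)$ be the digit of weight $j^x$ of $r$ in base $j$, and let $z$ send $(x,c)$ to $(\pi_n(x),c)$.

If $r<P_j-1$, let $u$ be the least position with $\pi_n(u)<j-1$. Then $u\le j-2$. Let $e_{n\bmod2}$ load $(u,\mathsf{try})$ in Agents $n$ and $n+1$. These choices do not conflict, since consecutive values of $n$ use different starts. In all remaining cases, $e_0$ and $e_1$ load $(0,\mathsf{try})$. This agrees with the skeleton of Agent 2.

Rules (S1)–(S4) hold by construction. Rule (S5) holds because $\pi_{n+1}(u)=\pi_n(u)+1$ and the two functions agree above $u$. On $s_*\Gamma^*$, agents of the same level and rank are in the same state. Each segment is thus marked uniformly, and (S6) follows from Lemma 11 and the definition of $T$. Rule (S7) follows from the tiling conditions, as in Proposition 9.

**From a solution to a shifted tiling.** Fix a solution. Reading the data on the input $s_*$, define $\mathrm{lev}(2)=j_0$ and $\mathrm{lev}(n+1)=\mathrm{lev}(n)+\varepsilon_n$. Say that Agent $n$ is *standard* if $A_n$ is standard of level $\mathrm{lev}(n)$. Agent 2 is standard, by pinning and (S4).

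**Lemma 14.** *If Agent $n$ is standard and $A_{n+1}$ has at most $3\,\mathrm{lev}(n+1)$ states, then Agent $n+1$ is standard.*

*Proof.* Write $j=\mathrm{lev}(n+1)$ and $\varepsilon=\varepsilon_n$. The latter is the same on all inputs.

For $c\in C$, let $s$ assign $(0,c)$ to Agent $n$ and $(\varepsilon,c)$ to Agent $n+1$. For $\varepsilon\le x<j$, let $m_{x,c}$ be the state of $A_{n+1}$ after $st^{x-\varepsilon}$. By (S1) and (S3), it outputs the control $c$ and the flags of position $x$ in the chain of length $j$. Moreover, it first reaches $\eta=0$ after exactly $j-1-x$ ticks. If $\varepsilon=1$, let $m_{0,c}$ be the state loaded by some start that assigns $(0,c)$ to Agent $n+1$. By (S1), it outputs the control $c$ and the flags $(0,2)$.

These $3j$ states are distinct, so they are all the states of $A_{n+1}$. For a given control, each of the conditions $\xi=0$, $\xi=1$ and $\eta=0$ therefore identifies one state. Rule (S1) now shows that the ordinary starts load the right states, and that $m_{0,c}\cdot t=m_{1,c}$. Rules (S1) and (S3) give $m_{j-1,c}\cdot t=m_{j-1,c}$. The other ticks are correct by definition.

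Every state is reached by an ordinary start followed by ticks. So (S1) shows that $z$ preserves the control. Rule (S2) gives the effect of $\kappa$ and the position reached by each $g$. The control of $m_{x,c}\cdot g$ is correct by (S2) if $x=0$. It is correct by (S3) if $x\ge\varepsilon$, since $x$ is the last position of Agent $n+1$ exactly when $x-\varepsilon$ is the last position of Agent $n$.

It remains to treat the datum. Take two starts that both assign $(0,\mathsf{try})$ to Agent $n$, and that assign $(0,c)$ and $(1,c')$ to Agent $n+1$. After $x$ ticks, they leave $A_n$ in the same state. By (S4), $m_{x,c}$ and $m_{x+1,c'}$ have the same datum $d$, for all $x<j-1$ and all $c,c'$. So $d$ is constant. ∎

**Lemma 15.** *Suppose that Agents $2,\dots,n$ are standard, and that at least $N_j$ of them have level $j$. Then one of those of level $j$ has $\varepsilon=1$.*

*Proof.* Suppose not, and consider only the first $N_j$ agents of level $j$. They begin a segment, and form $r\ge0$ complete blocks followed by a possibly empty string of bare bits.

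We first bound the lengths of these blocks. Let Agent $i$ be one of these agents, with a bare bit. By the first two items of (S5), $e_{i\bmod2}$ loads in $A_i$ a state $(u,\mathsf{try})$ with $u\le j-2$ and $\pi_i(u)\le j-2$.

Suppose that Agent $i+1$ is also among our agents. The third item of (S5) shows that this start loads $(u,\mathsf{try})$ in $A_{i+1}$ too, and that $\pi_{i+1}(x)=\pi_i(x)$ for all $x>u$. The fourth item, applied after $j-2-\pi_i(u)$ ticks, gives $\pi_{i+1}(u)>\pi_i(u)$.

Hence the number
$$\mathrm{val}(\pi_i)=\sum_{x=0}^{j-2}\pi_i(x)\,j^x$$
increases strictly along each block and along the final string. It is at most $P_j-1$, and it is less than $P_j-1$ at a bare bit. So the complete blocks have length at most $P_j$, and the final string has length less than $P_j$. In particular $r\ge1$. Also, the agents of one block have distinct functions $\pi_i$.

We next show that all uniform selections occur. For a function $\rho$ from $\{0,\dots,j-1\}$ to itself, define a word $w_\rho$ as follows. For each position $x$ in turn, write
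$$t^x\,z\,t^{\,j-1-\rho(x)}\,g_=\qquad\text{and, if }\rho(x)<j-1,\qquad t^x\,z\,t^{\,j-2-\rho(x)}\,g_{\neq}.$$
Then append $\kappa$. From $(0,\mathsf{try})$, the first factor keeps the control $\mathsf{try}$ exactly when $\pi_i(x)\ge\rho(x)$. The second does so exactly when $\pi_i(x)\le\rho(x)$. Thus $w_\rho$ sends $(0,\mathsf{try})$ to $(0,\mathsf{on})$ if $\pi_i=\rho$, and back to $(0,\mathsf{try})$ otherwise. It fixes $(0,\mathsf{on})$. Concatenating such words gives, for any set $X$ of functions, an input in $s_*\Gamma^*$ that marks exactly those of our agents with $\pi_i\in X$.

Taking $X$ to be a singleton, the second item of (S6) shows that all complete blocks contain the same functions. They list them in the same order, that of increasing $\mathrm{val}$. So they have a common length $P\le P_j$, and every uniform selection of them is produced by some input.

Suppose that $r\ge T(P)$. By (S6) and Lemma 11, block number $T(P)$ then has address $2^P-1$. By (S6) again, it ends with $\varepsilon=1$, contrary to our assumption. Therefore $r<T(P)$, and
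$$N_j\le P\,(T(P)-1)+P_j-1<P_j\,T(P_j)=N_j,$$
a contradiction. ∎

We now show by induction that every Agent $n\ge2$ is standard and satisfies $f_*(n)\le3\,\mathrm{lev}(n)$. This holds for $n=2$. Assume it up to $n$, and let $n\in J_j$.

The inequality for $n+1$ is immediate unless $n$ is the last element of $J_j$ and $\mathrm{lev}(n)=j$. In that case all $N_j$ agents of $J_j$ have level $j$, by the induction hypothesis and the monotonicity of $\mathrm{lev}$. By Lemma 15, some Agent $i\le n$ of level $j$ has $\varepsilon_i=1$. Hence $\mathrm{lev}(n+1)\ge j+1$, and the inequality holds in this case too. Lemma 14 then shows that Agent $n+1$ is standard.

Since $f_*$ is unbounded, every level $j\ge j_0$ occurs. By the first item of (S7), all agents of level $j$ output the same tile at $(x,\mathsf{try})$. Call it $\tau(x,j-1-x)$. Apply the other two items to the last agent of level $j$, after $x$ ticks. They give the vertical and the horizontal condition at $(x,j-1-x)$. Finally, (S7) gives $\tau(j_0-1,0)=\tau_0$. So $\tau$ is a shifted tiling.

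With Lemma 8, this proves Proposition 13. ∎

Theorem 4 follows from Propositions 6, 9, 12 and 13.

## 4 Future work

Theorem 4 gives the order of growth at which undecidability first appears. It does not say that every budget between $\lambda$ and the tower-like ones is undecidable, and it does not locate the upper end of the undecidable range. The budget $f(n)=2^n$ is a natural next case.

Our reductions use the exact value of the budget, since one spare state could let an agent avoid an identification. Some dependence of this kind is unavoidable: by Fact 3, $|V|^{|V|}$ spare states per agent make the budget irrelevant. We do not know whether an algorithm can separate the games winnable within the budget $n$ from those not winnable within $2n$. We also leave open whether the lower bounds in items 2 and 4 of Theorem 4 hold on deterministic arenas.

## References

- **[BBLM25]** N. Bertrand, P. Bouyer, L. Lapointe, C. Mascle. Reach together: How populations win repeated games. arXiv:2510.02984, 2025.
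- **[BBM19]** N. Bertrand, P. Bouyer, A. Majumdar. Concurrent parameterized games. *FSTTCS*, 2019.
- **[BBM20]** N. Bertrand, P. Bouyer, A. Majumdar. Synthesizing safe coalition strategies. *FSTTCS*, LIPIcs 182, 39:1–39:17, 2020. arXiv:2008.03770.
- **[BBS25]** N. Bertrand, P. Bouyer, G. Staquet. Antichains for concurrent parameterized games (long version). arXiv:2505.13460, 2025.
- **[BGG97]** E. Börger, E. Grädel, Y. Gurevich. *The Classical Decision Problem*. Springer, 1997.
- **[BIT24]** S. Bose, R. Ibsen-Jensen, P. Totzke. Bounded-memory strategies in partial-information games. arXiv:2405.09406, 2024.
- **[Gol78]** E. M. Gold. Complexity of automaton identification from given data. *Information and Control* 37, 1978.
- **[JB14]** S. Jacobs, R. Bloem. Parameterized synthesis. *Logical Methods in Computer Science* 10(1:12), 2014.
- **[KLVY11]** O. Kupferman, Y. Lustig, M. Y. Vardi, M. Yannakakis. Temporal synthesis for bounded systems and environments. *STACS*, 2011.
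- **[Pfl73]** C. P. Pfleeger. State reduction in incompletely specified finite-state machines. *IEEE Transactions on Computers* C-22, 1973.
- **[PR90]** A. Pnueli, R. Rosner. Distributed reactive systems are hard to synthesize. *FOCS*, 1990.
- **[SF07]** S. Schewe, B. Finkbeiner. Bounded synthesis. *ATVA*, 2007.
- **[Sto74]** L. J. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic*. PhD thesis, MIT, 1974.
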